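# How Many Convolutions Does Exact Simulation of a Stationary Gaussian Process on [0, 1] Require?

Claude

*Autonomous unpublished manuscript*

Circulant embedding simulates a stationary Gaussian process at $n$ grid points by one cyclic convolution of $m$ normal variates. We determine what can be gained by allowing further convolutions and truncations, but no other position-dependent operations. For every positive definite Toeplitz covariance matrix, the least number of noncyclic steps needed for exactness is given, within a factor of two, by comparing the atoms of a spectral measure with the $m$th roots of unity. For $m\ge 2n$ and condition number at most $K$, the worst-case number has order $\min\{n,\log K/\log(m/n)\}$, up to an additive constant. With a fixed number $r$ of correction terms and $n\ge 3r+3$, the worst-case length $m$ has order $nK^{1/(2r+2)}$. The lower bounds hold even if variances of linear functionals need only be correct within a factor of two. For the covariance function $\exp(-c\|t\|^2)$ and $m=O(n)$, order $n$ noncyclic steps are necessary in every fixed dimension. The cost of computing the filters is not counted.

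**Key Words:** Circulant; Displacement rank; Interlacing; Lower bound; Toeplitz.

## 1. INTRODUCTION

We study the cost of generating

$$X=\left(X(0),X(1/n),\ldots,X((n-1)/n)\right)^T\sim N_n(0,G),\qquad G_{jk}=\gamma\left(\frac{j-k}{n}\right), \tag{1.1}$$

where $\gamma$ is a real stationary covariance function. Throughout, $n\ge2$ and $G$ is positive definite. Its condition number is $\kappa=\lambda_{\max}/\lambda_{\min}$.

Wood and Chan (1994) placed $G$ in the corner of a circulant of order $m$, as did Davies and Harte (1987) and Dietrich and Newsam (1993). If the circulant is nonnegative definite, one fast Fourier transform yields a realization that is exact in principle. If it is not, Wood and Chan either increase $m$ or discard the negative eigenvalues. In their experiments only $\gamma(t)=\exp(-c\|t\|^2)$ forced the second choice. Their article suggests two questions. Would a few more convolutions have restored exactness? And how much can be saved by giving exactness up?

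Much of the later work concerns the choice of circulant. Gneiting et al. (2006) modified the covariance outside the simulation domain. Graham et al. (2018) gave sufficient sizes for Matérn and Gaussian covariances, and Bachmayr et al. (2020) gave sufficient sizes for smoothly truncated Matérn covariances.

One may also choose the unused entries of the circulant freely. Dembo, Mallows, and Shepp (1989) showed that $m=O(\kappa n^2)$ then suffices, and Newsam and Dietrich (1994) reduced this to $O(\kappa^{1/2}n^{5/4})$. Lindquist and Picci (2013) treated the choice as a moment problem on the roots of unity. All these results concern a single cyclic convolution.

Several convolutions have been used for approximate simulation. Davis (1987) replaced $G^{1/2}$ by a polynomial in $G$. Rational functions of degree $O(1+\log\kappa)$ achieve any fixed accuracy (Hale, Higham, and Trefethen 2008), and low-degree rational functions of a Toeplitz matrix have small displacement rank (see Kressner and Luce 2018). These constructions are not exact. We know of no earlier lower bound that covers all procedures built from convolutions.

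Our approach is to minimize the displacement rank (Kailath, Kung, and Morf 1979) over all matrices $A$ with $AA^*=G$. This turns out to be a question about low-rank unitary perturbations of the cyclic shift, which can be answered by counting points in arcs. Two ingredients are classical. One is the relation between the rank of a perturbation and the interlacing of spectra (Thompson 1976). The other is the orthogonal Cauchy-like matrix attached to two interlacing sets (see Fasino 2023).

Section 2 defines the procedures and Section 3 states the main results. Section 4 shows that approximation saves little. Section 5 describes the exact procedure, and Section 6 returns to Wood and Chan's examples. All proofs are in Section 7.

## 2. CONVOLUTION PROCEDURES

A *convolution procedure of length* $m\ge n$ starts from a vector $\xi$ of $m$ independent standard normal variates. It forms new vectors from old ones by steps of two kinds.

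(a) *Free steps:* take a linear combination, or multiply by a circulant matrix of order $m$.

(b) *Charged steps:* multiply by a Toeplitz matrix of order $m$, or set to zero all entries outside an interval of indices.

The steps are fixed in advance and may depend on $G$ in any way. Intermediate vectors may be reused. The output is the first $n$ entries of the last vector, so it equals $A\xi$ for some $n\times m$ matrix $A$. The *cost* is the number of charged steps.

Exact and approximate circulant embedding have cost zero, as do finite moving averages. Applying a polynomial in $G$ of degree $k$ costs at most $k+1$ when $m\ge2n$.

We call $A$ a *factor* of $G$ if $AA^*=G$, and a *rough factor* if

$$\tfrac12G\le AA^*\le 2G. \tag{2.1}$$

Condition (2.1) says that every linear functional of the output has the right variance within a factor of two.

Complex matrices are allowed. In that case $\xi$ has independent standard normal real and imaginary parts. If $A$ is a factor, the real and imaginary parts of $A\xi$ are then two independent realizations of (1.1).

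Define the $(n-1)\times m$ matrix $\nabla A$ and the *displacement rank* $r(A)$ by

$$(\nabla A)_{jk}=A_{j+1,k}-A_{j,k-1},\qquad r(A)=\operatorname{rank}\nabla A, \tag{2.2}$$

where indices start at zero and $k$ is read modulo $m$.

**Proposition 1.** *Every convolution procedure with output $A\xi$ has cost at least $r(A)/2$. Conversely, with $r=r(A)$, there are circulants $C_0,\ldots,C_r$ and sequences $u_1,\ldots,u_r$ such that*

$$(A\xi)_j=(C_0\xi)_j+\sum_{l=1}^{r}\sum_{k=0}^{j-1}u_l(j-1-k)\,(C_l\xi)_k,\qquad 0\le j<n. \tag{2.3}$$

*This is a procedure of cost $r$.*

Write $r_m(G)$ for the least value of $r(A)$ over all factors of length $m$. It is the least number of correction terms with which (2.3) can be exact. The least cost of any exact convolution procedure lies between $r_m(G)/2$ and $r_m(G)$.

## 3. MAIN RESULTS

A positive measure $\mu$ on the unit circle *represents* $G$ if $G_{jk}=\int z^{j-k}\,d\mu(z)$. There are always representing measures with exactly $n$ atoms, namely the Szegő quadrature rules (Jones, Njåstad, and Thron 1989). We call the support of any one of them a *node set* of $G$.

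Let $\Omega_m$ be the set of $m$th roots of unity. For a set $Z$ of at most $m$ points on the circle, define its *excess* by

$$e_m(Z)=\max_I\left\{|Z\cap I|-|\Omega_m\cap I|\right\}, \tag{3.1}$$

where $I$ ranges over all arcs, including the empty one.

**Proposition 2.** *For $m\ge n$,*

$$r_m(G)=\min_\mu e_m(\operatorname{supp}\mu), \tag{3.2}$$

*where $\mu$ ranges over the representing measures with at most $m$ atoms. Moreover, every node set $Z$ satisfies*

$$e_m(Z)-1\le r_m(G)\le e_m(Z). \tag{3.3}$$

In particular, $r_m(G)=0$ precisely when some representing measure is supported on $\Omega_m$. This is the known criterion for a nonnegative definite circulant embedding. When it fails, (3.3) shows that one quadrature rule determines the number of correction terms to within one, for all $m$ at once.

The next two results give the worst case, first for fixed length and then for a fixed number of terms.

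**Proposition 3.** *Let $m\ge2n$ and $K\ge1$, and put $L=\log K/\log(m/n)$.*

1. *If $\kappa\le K$, then $r_m(G)\le\min\{n-1,\,1+L\}$.*
2. *There is a $G$ with $\kappa\le K$ such that every rough factor of length $m$ has*
$$r(A)\ge\tfrac12\left\lfloor\min\{n/3,\,L/28\}\right\rfloor .$$

Thus the length never needs to exceed $2n$ if $1+\log_2\kappa$ correction terms are allowed. No bounded number of convolutions of length $O(n)$ suffices for all $G$.

**Proposition 4.** *Let $r\ge0$ be an integer and let $K\ge1$.*

1. *If $\kappa\le K$, then $r_m(G)\le r$ for every even $m\ge400\,nK^{1/(2r+2)}$.*
2. *If $n\ge3r+3$, there is a $G$ with $\kappa\le K$ such that every rough factor with $r(A)\le r$ has length*
$$m>\frac{nK^{1/(2r+2)}}{3000\,(r+1)}.$$

One correction term therefore gives a worst-case padding ratio $m/n$ of order $K^{1/4}$, two give $K^{1/6}$, and so on.

The extremal matrices describe a cluster of sinusoids in white noise. They fall within the scope of Wood and Chan's Proposition 2. Indeed, the autoregressive extension of any positive definite $G$ is summable and has a strictly positive spectral density, and linear interpolation turns it into a covariance function on the line.

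## 4. APPROXIMATE SIMULATION

Condition (2.1) is necessary for even modest accuracy in total variation. Suppose that $A$ is real and that $k$ eigenvalues of $G^{-1}AA^T$ lie outside $[1/2,2]$. The Hellinger affinity of $N(0,1)$ and $N(0,t)$ is $\{2\sqrt t/(1+t)\}^{1/2}$, which is at most $(8/9)^{1/4}$ for such $t$. Affinities multiply over independent coordinates, and total variation distance is at least one minus the affinity. Simultaneous diagonalization therefore gives

$$d_{\rm TV}\{N_n(0,AA^T),N_n(0,G)\}\ge1-(8/9)^{k/4}. \tag{4.1}$$

In particular, a real $A$ whose output is within distance $1/40$ of the target is a rough factor.

Propositions 3 and 4 show that rough factors are not much cheaper than exact ones in the worst case. The same holds for each individual covariance matrix.

**Proposition 5.** *If $G$ has a rough factor of length $m$ and displacement rank $r$, then $r_{m'}(G)\le r+2$ for every integer $m'\ge\pi m$.*

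For example, whenever an approximate circulant embedding of order $m$ satisfies (2.1), there is an exact procedure of length $4m$ with at most two correction terms.

## 5. THE SIMULATION PROCEDURE

We describe a procedure attaining the upper bound in (3.3), for $m\ge2n$.

### 5.1 Preliminary Step

Compute a Szegő rule for $G$, with node set $Z$. Construct the isometry $U$ of Lemma 2 and the factor $A$ given by (7.3). Write row $j$ of $\nabla A$ as $\sum_{l=1}^r u_l(j)v_l$, where $r\le e_m(Z)$. Let $C_0$ be the circulant with the same first row as $A$, and let $C_l$ be the circulant with first row $v_l$.

### 5.2 The Procedure

*Step 1.* Generate the Fourier transform of $\xi$ directly, as complex white noise.

*Step 2.* For $l=1,\ldots,r$, obtain $C_l\xi$ by one inverse transform. Keep its first $n$ entries, set the rest to zero, and transform the result.

*Step 3.* Multiply the $l$th result, entry by entry, by the transform of $(0,u_l(0),\ldots,u_l(n-2),0,\ldots,0)$. Add these products to the transform of $C_0\xi$.

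*Step 4.* Apply one inverse transform. Return the real and imaginary parts of the first $n$ entries.

This evaluates (2.3), so $2r+1$ transforms of length $m$ give two independent exact realizations.

### 5.3 Practical Remarks

The preliminary step is performed once. It requires the zeros of a polynomial of degree $n$, and exactness in principle assumes that these are computed without error. We have not studied rounding errors. Nor do we claim a smaller operation count than recursive Toeplitz algorithms, which use many short transforms (Ammar and Gragg 1988).

A procedure might keep only the real part of a complex output, and so require only $\operatorname{Re}(AA^*)=G$. Our lower bounds then apply to the real matrix $(\operatorname{Re}A,-\operatorname{Im}A)$. It has length $2m$ and displacement rank at most $2r(A)+1$.

## 6. EXAMPLES

Wood and Chan's experiments used $\gamma(t)=\exp(-c\|t\|^\alpha)$ with $c>0$.

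On the line with $0<\alpha<2$, the spectral density is a symmetric stable density, so it is bounded below by a positive multiple of $(1+|\omega|)^{-1-\alpha}$. Hence $\lambda_{\min}$ is at least a multiple of $n^{-\alpha}$, while $\lambda_{\max}\le n$. For fixed $c$ and $\alpha$, Proposition 3 gives

$$r_{2n}(G)\le(1+\alpha)\log_2n+O(1).$$

The case $\alpha=2$ is close to the worst possible. For part 3 below, a *$d$-dimensional procedure* acts on arrays indexed by $(\mathbb Z/m\mathbb Z)^d$. Linear combinations and cyclic convolutions are free, and truncations to boxes are charged. The output is read on $\{0,\ldots,n-1\}^d$, which represents the grid of spacing $1/n$.

**Proposition 6.** *Let $\gamma(t)=\exp(-c\|t\|^2)$ and $m\ge n$.*

1. *For $d=1$, we have $r_m(G)\ge n-2-(m/\pi)\sqrt{8c/n}$.*
2. *For $d=1$ and any real $n\times m$ matrix $A$, the total variation distance between $N_n(0,AA^T)$ and $N_n(0,G)$ is at least $1-(8/9)^{T/8}$, where*
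$$T=n-2-r(A)-m\sqrt{8c/n}.$$
3. *A $d$-dimensional procedure whose output satisfies (2.1) has cost at least*
$$\tfrac12\left\{(n-1)(n/m)^{d-1}-1-m\sqrt{8c/n}\right\}.$$

For fixed $c$ and $m=o(n^{3/2})$, part 1 gives $r_m(G)\sim n$. Asymptotically, no factor has smaller displacement rank than an unstructured matrix.

Table 1 of Wood and Chan (1994) takes $n=50{,}000$ and $c=100$, with $m=2^{17}$ and $m=2^{20}$. Part 1 gives $r_m(G)>44{,}000$ and $r_m(G)>7{,}700$, respectively. So no choice of circulant could have been exact at those lengths, even with thousands of further convolutions.

Two qualifications are needed. First, these statements concern exact arithmetic. The discrepancies may lie in functionals whose variances are far below machine precision, so they are consistent with the small pointwise errors that Wood and Chan reported. Second, the restriction on position-dependent operations matters. For this $G$, the Cholesky factor is a Toeplitz matrix multiplied on both sides by diagonal matrices (see Pasupathy and Damodar 1992).

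## 7. PROOFS

We begin with some notation. Let $H$ be the space of complex polynomials of degree at most $n-1$, and $H_0$ the subspace of degree at most $n-2$. For $p=\sum p_jz^j$, put

$$\|p\|_2^2=\sum|p_j|^2,\qquad \|p\|_G^2=\sum p_j\bar p_kG_{jk}=\int|p|^2\,d\mu,$$

where $\mu$ is any representing measure. Then $\|zp\|_G=\|p\|_G$ for $p\in H_0$.

An $n\times m$ matrix $A$ with rows $A_j$ defines a map $J:H\to\mathbb C^m$ by $Jp=\sum p_jA_j$. The matrix is a factor exactly when $J$ is an isometry for $\|\cdot\|_G$. Let $P$ be the cyclic shift, $(Px)_k=x_{k-1}$. It is unitary, and its eigenvalues are the points of $\Omega_m$, each simple. By (2.2), $r(A)$ is the rank of the map $p\mapsto J(zp)-PJp$ on $H_0$.

For $|\zeta|=1$, let $I(\zeta,s)$ be the closed arc $\{z:|z|=1,\ |z-\zeta|\le s\}$. If $s\le2$, its half-angle $\delta$ satisfies $s=2\sin(\delta/2)$, so $s\le\delta\le\pi s/2$. Also

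$$\lfloor m\delta/\pi\rfloor\le|\Omega_m\cap I(\zeta,s)|\le1+m\delta/\pi\le 1+ms/2. \tag{7.1}$$

The final upper bound also holds for $s>2$. In (3.1) it suffices to consider closed arcs.

Suppose that $|(P-\zeta)x|\le s|x|$ on a subspace $S$ of $\mathbb C^m$. Then $S$ has trivial intersection with the span of the eigenvectors whose eigenvalues lie outside $I(\zeta,s)$. Hence

$$\dim S\le|\Omega_m\cap I(\zeta,s)|. \tag{7.2}$$

**Lemma 1.** *Let $b\ge1$, and suppose that all but $k$ eigenvalues of $G^{-1}AA^*$ lie in $[1/b,b]$. Let $E\subset H_0$ be a subspace on which $\|(z-\zeta)p\|_G\le s\|p\|_G$. Then*

$$\dim E\le r(A)+2k+|\Omega_m\cap I(\zeta,bs)|.$$

*Proof:* There is a subspace $V\subset H$ of codimension $k$ on which $b^{-1}\|p\|_G^2\le|Jp|^2\le b\|p\|_G^2$. Consider the $p\in E$ such that $J(zp)=PJp$, $p\in V$, and $(z-\zeta)p\in V$. They form a subspace of dimension at least $\dim E-r(A)-2k$. On this subspace $J$ is injective, and

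$$|(P-\zeta)Jp|=|J((z-\zeta)p)|\le b^{1/2}s\|p\|_G\le bs|Jp|.$$

Now apply (7.2). □

For a finite subset $Z$ of the circle, let $D_Z$ denote multiplication by $z$ on $\ell^2(Z)$.

**Lemma 2.** *If $|Z|\le m$, there is an isometry $U:\ell^2(Z)\to\ell^2(\Omega_m)$ such that $UD_Z-D_{\Omega_m}U$ has rank at most $e_m(Z)$.*

*Proof:* First let $Z'$ and $Y'$ be disjoint nonempty finite sets whose points alternate around the circle. Choose a Möbius map $\phi$ from the circle to the extended real line, with pole outside $Z'\cup Y'$. The points $x\in\phi(Z')$ and $y\in\phi(Y')$ interlace. Hence the residues $c_y$ in

$$R(t)=\frac{\prod_x(t-x)}{\prod_y(t-y)}=1+\sum_y\frac{c_y}{t-y}$$

are nonzero and have a common sign. For distinct zeros $x$ and $x'$,

$$0=R(x)-R(x')=(x'-x)\sum_y\frac{c_y}{(x-y)(x'-y)}.$$

The vectors $(|c_y|^{1/2}/(x-y))_y$ are therefore orthogonal. After normalization they form the columns of a unitary matrix $U':\ell^2(Z')\to\ell^2(Y')$.

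Since $\phi$ is a Möbius map, the entries have the form $U'_{\omega z}=a_\omega b_z/(z-\omega)$. Thus $U'D_{Z'}-D_{Y'}U'=(a_\omega b_z)$ has rank one.

For the general case, lift the circle to the real line. Give charge $+1$ to the points of $Z\setminus\Omega_m$ and charge $-1$ to the points of $\Omega_m\setminus Z$. Let $Q(\theta)$ be the largest total charge of an interval $(\theta',\theta]$ with $\theta'\le\theta$. A full period has charge $|Z|-m\le0$, so the maximum is attained on an interval shorter than $2\pi$. Hence $Q$ is periodic and $0\le Q\le e_m(Z)$.

The function $Q$ rises by one at each positive charge. It falls by one at each negative charge unless it is already zero, and it is constant elsewhere. For $1\le l\le e_m(Z)$, let $Z_l$ be the set where $Q$ passes from $l-1$ to $l$, and let $Y_l$ be the set where it passes from $l$ to $l-1$.

The sets $Z_l$ partition $Z\setminus\Omega_m$, and the sets $Y_l$ are disjoint subsets of $\Omega_m\setminus Z$. For each $l$, the points of $Z_l$ and $Y_l$ alternate. Take $U$ to be the direct sum of the corresponding unitary matrices and the identity on $\ell^2(Z\cap\Omega_m)$. □

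**Lemma 3.** *Let $N\ge1$ be an integer, $n\ge3N$, and $0<u\le1/2$. There is a real positive definite Toeplitz matrix $G$ of order $n$, with $\kappa\le(412/u)^{2N}$, such that every rough factor of any length $m$ has*

$$r(A)>N(1-7um/n).$$

*Proof:* Put $h=u/n$ and $t=N^2(206/u)^{2N}/2$. Define

$$z_j=\exp\{i(\pi/2+5Nh+jh)\},\quad 0\le j<N,\qquad \zeta=z_0.$$

Let $G$ be represented by normalized arc length together with a mass $t/n$ at each $z_j$ and each $\bar z_j$. Then $\lambda_{\min}\ge1$. Since $1+N^3\le4^N$, we also have $\lambda_{\max}\le1+2Nt\le(412/u)^{2N}$.

Let $a=\lfloor n/(3N)\rfloor$, so that $a\ge n/(6N)$ and $aNh\le1/6$. Put $B(z)=\{(z^a-\zeta^a)/(z-\zeta)\}^2$ and

$$\ell_j(z)=\frac{B(z)}{B(z_j)}\ \prod_{k\ne j}\frac{z^a-z_k^a}{z_j^a-z_k^a}\ \prod_{k}\frac{z-\bar z_k}{z_j-\bar z_k}.$$

This polynomial has degree $a(N+1)+N-2\le n-2$. It equals one at $z_j$ and vanishes at the other $2N-1$ atoms.

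We estimate the three factors on the circle. For the first, $|B(z_j)|\ge(2a/\pi)^2\ge a^2/3$, and $\|(z-\zeta)B\|_2^2=2a$.

For the second, we have $|z_j^a-z_k^a|\ge2ah|j-k|/\pi$ and

$$j!\,(N-1-j)!\ge(N-1)!/2^{N-1}\ge\{N/(2e)\}^{N-1}.$$

Its modulus is therefore at most $\{2\pi e/(aNh)\}^{N-1}\le(103/u)^{N-1}$.

For the third, $6Nh\le1$ gives $|z_j-\bar z_k|\ge2\cos1>1$, so its modulus is at most $2^N$.

Let $p=\sum v_j\ell_j$. These estimates and the Cauchy–Schwarz inequality give

$$\begin{aligned}\|(z-\zeta)p\|_2^2&\le N|v|^2\,\frac{18}{a^3}\,4^N\left(\frac{103}{u}\right)^{2N-2}\\&\le\frac{15552\,N^4}{n^3}\left(\frac{206}{u}\right)^{2N-2}|v|^2\ \le\ \frac tn(Nh)^2|v|^2 .\end{aligned}$$

The atoms contribute at most $(t/n)(Nh)^2|v|^2$ to $\|(z-\zeta)p\|_G^2$, and $\|p\|_G^2\ge(t/n)|v|^2$. Lemma 1 thus applies to the $N$-dimensional span of the $\ell_j$, with $s=\sqrt2Nh$, $b=2$, and $k=0$.

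The arc $I(\zeta,2s)$ has half-angle at most $\pi s<5Nh$. Its points therefore have arguments in $(\pi/2,\pi/2+10Nh)$. The argument of an $m$th root of unity differs from $\pi/2$ by a multiple of $\pi/(2m)$. So the arc contains fewer than $20Nhm/\pi<7Num/n$ such roots, and the result follows. □

*Proof of Proposition 1:* Free steps commute with $P$. If $T$ is the matrix of a charged step, then $PT-TP$ has rank at most two. For a truncation it has at most two nonzero entries, and for a Toeplitz matrix it vanishes outside one row and one column.

Suppose that there are $k$ charged steps and that the last vector is $B\xi$. Require of $\xi$ that the input to each charged step lie in the kernel of the corresponding commutator. This defines a subspace of codimension at most $2k$. For $\xi$ in this subspace, induction over the steps shows that replacing $\xi$ by $P\xi$ multiplies every intermediate vector by $P$.

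Thus $PB-BP$ has rank at most $2k$, and so does $P^{-1}B-BP^{-1}$. The first $n-1$ rows of the latter matrix form $\nabla A$. Hence $r(A)\le2k$.

Conversely, write $A_{j+1}-PA_j=\sum_{l=1}^ru_l(j)v_l$. Iteration gives

$$A_j=P^jA_0+\sum_{l=1}^r\sum_{k=0}^{j-1}u_l(j-1-k)P^kv_l.$$

This is (2.3), with the circulants of Section 5.1. Each correction term uses one lower triangular Toeplitz matrix. □

*Proof of Proposition 2:* Let $\mu=\sum_{z\in Z}w_z\delta_z$ represent $G$, with $|Z|\le m$. Let $\Phi$ be the unitary Fourier matrix satisfying $\Phi D_{\Omega_m}=P\Phi$, and take $U$ from Lemma 2. Then

$$Jp=\Phi U\left(w_z^{1/2}p(z)\right)_{z\in Z} \tag{7.3}$$

is an isometry. The map $p\mapsto J(zp)-PJp$ factors through $UD_Z-D_{\Omega_m}U$. Hence $r_m(G)\le e_m(Z)$.

Conversely, let $A$ be a factor with $r(A)=r$. Choose subspaces $E_0\subset\cdots\subset E_r=H_0$, each of codimension one in the next, with $J(zp)=PJp$ on $E_0$. Starting from $W_0=P$, we construct unitary matrices $W_l$ such that $W_lJp=J(zp)$ on $E_l$.

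Given $W_l$, take a nonzero $p\in E_{l+1}$ that is $G$-orthogonal to $E_l$. The vectors $x=W_lJp$ and $y=J(zp)$ have equal length, and both are orthogonal to $W_lJE_l=J(zE_l)$. If $x=y$, put $W_{l+1}=W_l$. Otherwise put $v=x-y$ and

$$W_{l+1}=\left(\mathrm{Id}-\frac{vv^*}{v^*x}\right)W_l.$$

The matrix in parentheses is unitary because $2\operatorname{Re}(v^*x)=|v|^2$. It sends $x$ to $y$ and fixes $J(zE_l)$, as required.

The matrix $W=W_r$ satisfies $\operatorname{rank}(W-P)\le r$ and $J(z^j)=W^jJ(1)$ for $j<n$. Its spectral measure at the vector $J(1)$ therefore represents $G$. The support $Z$ of this measure has at most $m$ points.

Let $I=I(\zeta,s)$. The eigenvectors of $W$ with eigenvalues in $I$ span a space of dimension at least $|Z\cap I|$, on which $|(W-\zeta)x|\le s|x|$. Intersect this space with the kernel of $W-P$ and apply (7.2). This gives $|Z\cap I|-r\le|\Omega_m\cap I|$, and (3.2) follows.

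Finally, let $Z$ be a node set and $I=I(\zeta,s)$. The polynomials in $H_0$ that vanish on $Z\setminus I$ form a space of dimension at least $|Z\cap I|-1$. On this space $\|(z-\zeta)p\|_G\le s\|p\|_G$. By Lemma 1,

$$|Z\cap I(\zeta,s)|-1\le r(A)+|\Omega_m\cap I(\zeta,bs)|, \tag{7.4}$$

with $b=1$ for a factor and $b=2$ for a rough factor. The case $b=1$ completes the proof of (3.3). □

*Proof of Proposition 3:* The bound $n-1$ holds because $\nabla A$ has $n-1$ rows. For the other upper bound, put $R=m/n\ge2$. We need the inequality

$$\frac{\sin Rx}{\sin x}\ge\frac1{\sin\{\pi/(2R)\}}\ge\sqrt R,\qquad 0<x\le\frac{\pi}{2R}. \tag{7.5}$$

The first step holds because the ratio decreases in $x$, since $y\cot y$ decreases. The second holds because $y^{-1/2}\sin y$ increases on $(0,\pi/4]$, with equality at $R=2$.

Let $Z$ be a node set. Let $I$ be a closed arc, with center $\zeta$ and half-angle $\delta$, containing $N\ge2$ nodes. By (3.3), it suffices to show that $N-|\Omega_m\cap I|\le1+L$. If $R\delta\ge\pi$, then $|\Omega_m\cap I|\ge n$ and there is nothing to prove.

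Otherwise let $I'$ be the open arc with center $\zeta$ and half-angle $R\delta$. Take a set $Y$ of $n$ equally spaced points on the circle, one of them an endpoint of $I'$. Then

$$k=|Y\cap I'|=\lceil m\delta/\pi\rceil-1\le|\Omega_m\cap I|.$$

Put $D=N-1-k$, which we may assume positive, and define

$$p(z)=\prod_{w\in Z\setminus I}(z-w)\prod_{w\in Y\cap I'}(z-w),\qquad q(z)=(z-\zeta)^Dp(z).$$

The degree of $q$ is $n-1$. We compute $\|\cdot\|_G^2$ by quadrature on $Z$, and $\|\cdot\|_2^2$ by averaging over $Y$. This gives

$$\|q\|_G\le\{2\sin(\delta/2)\}^D\|p\|_G,\qquad \|q\|_2\ge\{2\sin(R\delta/2)\}^D\|p\|_2 .$$

By (7.5),

$$K\ge\frac{\|p\|_G^2/\|p\|_2^2}{\|q\|_G^2/\|q\|_2^2}\ge R^D.$$

Hence $N-|\Omega_m\cap I|\le D+1\le L+1$, which proves part 1.

For part 2, put $N=\lfloor\min\{n/3,L/28\}\rfloor$. If $N=0$, take the identity matrix. Otherwise apply Lemma 3 with $u=1/(14R)$. Then $\kappa\le(5768R)^{2N}\le R^{28N}\le K$ and $r(A)>N/2$. □

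*Proof of Proposition 4:* For part 2, put $N=r+1$ and $u=412K^{-1/(2N)}$. If $u>1/2$, the claim follows from $m\ge n$, with $G$ the identity. Otherwise Lemma 3 shows that $r(A)\le N-1$ forces $7Num/n>1$. This is sufficient, since $7\cdot412<3000$.

For part 1 we may assume $r\le n-2$. Put $q=2r+2$, $M=m/2$, and $h=2\pi/M$, and identify points of the circle with their arguments. Call the multiples of $h$ *even points*, and the remaining points of $\Omega_m$ *odd points*.

By Carathéodory's theorem, the nonnegative definite Toeplitz matrix $G-\lambda_{\min}\mathrm{Id}$ is represented by a measure $\nu$ with finitely many atoms. We replace $\nu$ by a measure of small excess, and then correct its moments using the even points.

*Lobatto replacement.* Let $\sigma$ be a positive measure with finitely many atoms in $(x,x')$. There is a positive measure $\tilde\sigma$ on $[x,x']$ with the following properties:

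- it has the same moments as $\sigma$ up to degree $q-1$;
- it consists of masses at the endpoints and at most $r$ interior atoms;
- for every $y<x'$, it has no more atoms than $\sigma$ in $(x,y]$.

If $\sigma$ has at most $r$ atoms, take $\tilde\sigma=\sigma$. Otherwise take the Gauss–Lobatto rule with $r$ interior nodes. These are the Gauss nodes of $\tau=(\theta-x)(x'-\theta)\sigma$. They are thus the eigenvalues of multiplication by $\theta$ on $L^2(\tau)$, compressed to the polynomials of degree less than $r$. By Cauchy interlacing, the $j$th smallest node is at least the $j$th smallest atom of $\sigma$. This gives the third property.

*First pass.* Since $M\ge q$, we can cut the circle at even points into arcs with lengths between $qh$ and $2qh$. Apply Lobatto replacement to $\nu$ inside each arc, and call the result $\nu_1$. Call an atom of $\nu_1$ *loose* if it is not at an even point. Each arc has at most $r$ loose atoms.

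*Second pass.* Lift to the real line. Define $f:\mathbb Z\to\mathbb Z$ by $f(0)=0$ and

$$f(j+1)-f(j)=1-\#\{\text{loose atoms in }(jh,(j+1)h)\}.$$

The increments are periodic and at most one, and their sum over a period is positive. Call $jh$ a *ladder point* if $f(j')>f(j)$ for all $j'>j$. The set of ladder points is periodic.

For each integer $y$, the largest $j$ with $f(j)\le y$ has $f(j)=y$ and gives a ladder point. Consequently $f$ increases by exactly one between consecutive ladder points. If these are $\ell h$ apart, they enclose $\ell-1$ loose atoms. The interval between them meets at most $\ell/q+2$ arcs of the first pass. Hence $\ell-1\le r(\ell/q+2)$, which gives $\ell\le4r+2<2q$.

Apply Lobatto replacement to the loose atoms between each pair of consecutive ladder points. Call the resulting measure $\nu_2$, and let $Z'$ be the set of interior atoms produced by this pass.

*The excess.* Let $jh$ be a ladder point, and let $(j+k-1)h<y\le(j+k)h$ with $k\ge1$. Since $f(j+k)>f(j)$, the interval $(jh,y]$ contains at most $k-1$ loose atoms. By the third property above, it contains at most $k-1$ points of $Z'$. It also contains at least $k-1$ odd points.

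Any arc contains at most $r$ points of $Z'$ before its first ladder point, or in total if it has no ladder point. So in every arc, $Z'$ outnumbers the odd points by at most $r$. Let $Z$ be the union of $Z'$ and all the even points. Then $|Z|\le M+rM/q\le m$ and $e_m(Z)\le r$.

*Correcting the moments.* Let $F_N(t)=\sum_{|k|<N}(1-|k|/N)e^{ikt}$ be the Fejér kernel, and put $V=2F_{2n}-F_n$. The Fourier coefficients of $V$ equal one for $|k|\le n$ and vanish for $|k|\ge2n$. Define

$$\varepsilon(\theta)=\int V(\theta-t)\,d(\nu-\nu_2)(t),\qquad \mu=\nu_2+\frac1M\sum_{j=0}^{M-1}\{\lambda_{\min}+\varepsilon(jh)\}\,\delta_{jh}.$$

Since $M\ge3n$, the signed measure $\mu$ has the moments prescribed by $G$. It is supported on $Z$. By (3.2), it remains only to prove that $|\varepsilon|\le\lambda_{\min}$.

Write $F_N=D_N^2/N$, where $D_N(t)=\sum_{j=0}^{N-1}\exp[i\{j-(N-1)/2\}t]$. For $N\in\{n,2n\}$ and polynomials $p$ of degree less than $N$,

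$$\int|p|^2\,d\nu\le(N/n)\lambda_{\max}\|p\|_2^2 .$$

For $N=2n$ this follows by splitting $p$ into two halves. The coefficients of $D_N^{(j)}$ have Euclidean norm at most $(N/2)^j\sqrt N$. Leibniz's rule and the Cauchy–Schwarz inequality now give $\int|F_N^{(k)}(\theta-t)|\,d\nu(t)\le(N/n)N^k\lambda_{\max}$. Therefore

$$\int|V^{(k)}(\theta-t)|\,d\nu(t)\le5(2n)^k\lambda_{\max},\qquad k\ge0. \tag{7.6}$$

Every replacement takes place in an interval of length at most $2qh$. Expand $V(\theta-\cdot)$ to degree $q-1$ about the midpoint of that interval. This shows that replacing a mass $w$ changes the integral by at most $2w(qh)^q/q!$ times the supremum of $|V^{(q)}(\theta-\cdot)|$ on the interval. The first pass moves mass by at most $2qh$, so the two passes together give

$$|\varepsilon(\theta)|\le\frac{4(qh)^q}{q!}\int\sup_{|y-t|\le4qh}|V^{(q)}(\theta-y)|\,d\nu(t).$$

Bound the supremum by the Taylor series of $V^{(q)}$, and use (7.6) and $q!\ge(q/e)^q$. The result is

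$$|\varepsilon(\theta)|\le\frac{20(2nqh)^q\,e^{8nqh}}{q!}\,\lambda_{\max}\le20\left(2e\,nh\,e^{8nh}\right)^q\lambda_{\max}.$$

By hypothesis $nh=4\pi n/m\le(\pi/100)K^{-1/q}$. Since $q\ge2$, we obtain

$$|\varepsilon|\le20(0.22)^q\lambda_{\max}/K\le\lambda_{\min}.\qquad\square$$

*Proof of Proposition 5:* Let $Z$ be a node set and let $I=I(\zeta,s)$ with $s\le2$. By (7.4) with $b=2$, and by (7.1),

$$|Z\cap I|\le r+2+\lfloor ms\rfloor .$$

The half-angle of $I$ is at least $s$, so $|\Omega_{m'}\cap I|\ge\lfloor m's/\pi\rfloor\ge\lfloor ms\rfloor$. Thus $e_{m'}(Z)\le r+2$, and (3.3) applies. □

*Proof of Proposition 6:* We use two published facts. First, the wrapped normal distribution with moments $\exp(-ck^2/n^2)$ has Verblunsky coefficients

$$a_j=(-1)^j\exp\{-c(j+1)/n^2\},\qquad j\ge0.$$

This is the Rogers–Szegő example (Simon 2005, sec. 1.6).

Second, a node set can be obtained from the finite CMV matrix (Cantero, Moral, and Velázquez 2003; Killip and Nenciu 2004). For $0\le j\le n-2$, let

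$$\Theta_j=\begin{pmatrix}a_j&(1-a_j^2)^{1/2}\\(1-a_j^2)^{1/2}&-a_j\end{pmatrix}$$

act on coordinates $j$ and $j+1$. Let $S_0$ and $S_1$ be the direct sums of these blocks over even and odd $j$, respectively. Complete $S_1$ with the entry $1$ at coordinate $0$. Complete whichever matrix omits coordinate $n-1$ with any entry of modulus one. Then the eigenvalues of $S_0S_1$ form a node set $Z$ of $G$.

Choose the last entry to be $(-1)^{n-1}$, and put $D=\operatorname{diag}\{(-1)^j\}$. Then $S_0D$ and $DS_1$ are direct sums of ones and plane rotations. The rotation angles $\pm\phi_j$, with $0<\phi_j<\pi/2$, satisfy

$$e^{-c/n}\le|a_j|=\cos\phi_j\le e^{-\phi_j^2/2}.$$

Each of the two matrices therefore turns any vector of $\mathbb C^n=\mathbb R^{2n}$ through an angle of at most $\sqrt{2c/n}$. Their product is $S_0S_1$. Hence every point of $Z$ has argument at most $s=\sqrt{8c/n}$ in absolute value.

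By (7.1), the arc of such arguments contains at most $1+ms/\pi$ points of $\Omega_m$. So $e_m(Z)\ge n-1-ms/\pi$, and part 1 follows from (3.3).

Quadrature on $Z$ also gives $\|(z-1)p\|_G\le s\|p\|_G$ on all of $H_0$. Let $k$ be the number of eigenvalues of $G^{-1}AA^T$ outside $[1/2,2]$. Lemma 1 and (7.1) give

$$n-1\le r(A)+2k+1+ms.$$

Thus $k\ge T/2$, and part 2 follows from (4.1).

For part 3, the covariance matrix is a tensor power of the one-dimensional matrix, so it is represented by a product measure on $Z^d$. Let $H$ consist of the polynomials in $z_1,\ldots,z_d$ of degree less than $n$ in each variable. Let $H_0$ be the subspace of degree at most $n-2$ in $z_1$. Then $\dim H_0=(n-1)n^{d-1}$, and $\|(z_1-1)p\|_G\le s\|p\|_G$ on $H_0$.

Let $P$ shift the first coordinate, so that each of its eigenvalues has multiplicity $m^{d-1}$. Its commutator with a box truncation has rank at most $2m^{d-1}$. If the procedure has cost $k$, the argument of Proposition 1 shows that $p\mapsto J(z_1p)-PJp$ has rank at most $2km^{d-1}$. The argument of Lemma 1, with eigenvalues counted by multiplicity, then gives

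$$(n-1)n^{d-1}\le2km^{d-1}+m^{d-1}(1+ms).$$

This is part 3. □

## REFERENCES

Ammar, G. S., and Gragg, W. B. (1988), "Superfast Solution of Real Positive Definite Toeplitz Systems," *SIAM Journal on Matrix Analysis and Applications*, 9, 61–76.

Bachmayr, M., Graham, I. G., Nguyen, V. K., and Scheichl, R. (2020), "Unified Analysis of Periodization-Based Sampling Methods for Matérn Covariances," *SIAM Journal on Numerical Analysis*, 58, 2953–2980.

Cantero, M. J., Moral, L., and Velázquez, L. (2003), "Five-Diagonal Matrices and Zeros of Orthogonal Polynomials on the Unit Circle," *Linear Algebra and Its Applications*, 362, 29–56.

Davies, R. B., and Harte, D. S. (1987), "Tests for Hurst Effect," *Biometrika*, 74, 95–101.

Davis, M. W. (1987), "Generating Large Stochastic Simulations: The Matrix Polynomial Approximation Method," *Mathematical Geology*, 19, 99–107.

Dembo, A., Mallows, C. L., and Shepp, L. A. (1989), "Embedding Nonnegative Definite Toeplitz Matrices in Nonnegative Definite Circulant Matrices, With Application to Covariance Estimation," *IEEE Transactions on Information Theory*, 35, 1206–1212.

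Dietrich, C. R., and Newsam, G. N. (1993), "A Fast and Exact Method for Multidimensional Gaussian Stochastic Simulations," *Water Resources Research*, 29, 2861–2869.

Fasino, D. (2023), "Orthogonal Cauchy-Like Matrices," *Numerical Algorithms*, 92, 619–637.

Gneiting, T., Ševčíková, H., Percival, D. B., Schlather, M., and Jiang, Y. (2006), "Fast and Exact Simulation of Large Gaussian Lattice Systems in $\mathbb R^2$: Exploring the Limits," *Journal of Computational and Graphical Statistics*, 15, 483–501.

Graham, I. G., Kuo, F. Y., Nuyens, D., Scheichl, R., and Sloan, I. H. (2018), "Analysis of Circulant Embedding Methods for Sampling Stationary Random Fields," *SIAM Journal on Numerical Analysis*, 56, 1871–1895.

Hale, N., Higham, N. J., and Trefethen, L. N. (2008), "Computing $A^\alpha$, $\log(A)$, and Related Matrix Functions by Contour Integrals," *SIAM Journal on Numerical Analysis*, 46, 2505–2523.

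Jones, W. B., Njåstad, O., and Thron, W. J. (1989), "Moment Theory, Orthogonal Polynomials, Quadrature, and Continued Fractions Associated With the Unit Circle," *Bulletin of the London Mathematical Society*, 21, 113–152.

Kailath, T., Kung, S.-Y., and Morf, M. (1979), "Displacement Ranks of Matrices and Linear Equations," *Journal of Mathematical Analysis and Applications*, 68, 395–407.

Killip, R., and Nenciu, I. (2004), "Matrix Models for Circular Ensembles," *International Mathematics Research Notices*, 2004, 2665–2701.

Kressner, D., and Luce, R. (2018), "Fast Computation of the Matrix Exponential for a Toeplitz Matrix," *SIAM Journal on Matrix Analysis and Applications*, 39, 23–47.

Lindquist, A., and Picci, G. (2013), "The Circulant Rational Covariance Extension Problem: The Complete Solution," *IEEE Transactions on Automatic Control*, 58, 2848–2861.

Newsam, G. N., and Dietrich, C. R. (1994), "Bounds on the Size of Nonnegative Definite Circulant Embeddings of Positive Definite Toeplitz Matrices," *IEEE Transactions on Information Theory*, 40, 1218–1220.

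Pasupathy, J., and Damodar, R. A. (1992), "The Gaussian Toeplitz Matrix," *Linear Algebra and Its Applications*, 171, 133–147.

Simon, B. (2005), *Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory*, Providence, RI: American Mathematical Society.

Thompson, R. C. (1976), "The Behavior of Eigenvalues and Singular Values Under Perturbations of Restricted Rank," *Linear Algebra and Its Applications*, 13, 69–78.

Wood, A. T. A., and Chan, G. (1994), "Simulation of Stationary Gaussian Processes in $[0,1]^d$," *Journal of Computational and Graphical Statistics*, 3, 409–432.
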